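# Removing the Price of Barzilai–Borwein Step Sizes by Recursive Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai–Borwein (BB) rule is a popular way to choose the step size of a variance-reduced method automatically. In experiments it matches the best hand-tuned step. In theory it raises the complexity from $O((n+\kappa)\log(1/\varepsilon))$ to $O((n+\kappa^2)\log(1/\varepsilon))$, where $\kappa$ is the condition number. We show that whether a polynomial loss really occurs depends on the gradient estimator. For SARAH it does not: the unmodified BB rule has complexity $O((n+\kappa)\log(2\kappa)\log(1/\varepsilon))$, and the random BB rule has complexity $O((n+\kappa)\log(1/\varepsilon))$. For SVRG it does: when $n=\kappa$, SVRG-BB needs $\Omega(\kappa^{1.005})$ gradient evaluations in the worst case to reduce the error by a constant factor, whatever its inner loop length.

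## I. Introduction

Variance-reduced gradient methods are standard tools for minimizing an average of $n$ smooth convex functions. Two of the best known are SVRG [1] and SARAH [2]. On strongly convex problems, both need $O((n+\kappa)\log(1/\varepsilon))$ component gradients when their step size is well chosen. Finding such a step usually takes several trial runs.

Tan et al. [3] avoided these trials by computing the step from the last two snapshots with the BB formula [4]. Their method, SVRG-BB, performs about as well as the best-tuned SVRG in experiments. The same rule was later applied to SARAH.

The theory has not explained this performance. The best guarantee we know for either method is $O((n+\kappa^2)\log(1/\varepsilon))$ [5], [6]. Li, Wang and Giannakis [5] observed that inner loops of length $O(\kappa)$ work best in practice, although the analysis asks for $O(\kappa^2)$. Li and Giannakis [6] described the extra factor as the price of an automatic step size. The factor arises because the BB step is only known to lie in an interval whose endpoints differ by a factor $\kappa$. Stability is proved at one endpoint and progress at the other.

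To decide whether this price is real, we start from the method of Yang, Chen and Wang [7]. They pair the recursive estimator of SARAH with a damped secant step measured on an independent mini-batch, called the random BB (RBB) step. We observe that the two ingredients cancel. The norm of the SARAH estimator decays at a rate equal to the step times the curvature along the path, and the RBB step is inversely proportional to that curvature. A short step is therefore evidence of progress already made. We carry this mechanism over to the snapshot-based rule of Tan et al., and then show that it fails for SVRG.

Our contributions are the following.

1) We prove that SARAH with the rule of Tan et al. matches tuned SARAH up to a factor $O(\log 2\kappa)$. Inner loops of length $O(\kappa)$ suffice, and this order is necessary.

2) We prove that the RBB rule loses only a constant factor, even if each secant uses one sample.

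3) We prove that SVRG-BB loses a polynomial factor in the worst case. To our knowledge, no such lower bound was known.

Section II reviews earlier work, and Section III states the problem. Section IV describes the algorithms. Section V gives the upper bounds and Section VI the lower bound. Section VII concludes. All proofs are in the Appendix.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $\mathbb E$ denotes expectation, and $u_+=\max\{u,0\}$.

## II. Related Work

Barzilai and Borwein [4] introduced their step for deterministic gradient descent. Without a safeguard it can cycle on a strongly convex function, as Burdakov et al. [8] showed. Our Proposition 1 is an example of the same type for inner loops of any length. Malitsky and Mishchenko [9] obtained a globally convergent secant rule by limiting the ratio of consecutive steps. That ratio also drives our analysis, although we do not limit it.

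In the stochastic setting, Yang et al. [10] proposed the RBB step for SVRG-type methods, and [7] applied it to SARAH with an extra multiplier. For a gradient batch of size one, the conditions of [7, Theorem 2] give a contraction only for inner loops of length $\Omega(\kappa^2)$. We use their algorithm but none of their analysis. Li et al. [5] combined the BB rule with weighted averaging and variable loop lengths. Further stochastic BB variants appear in [11], [12].

Other approaches to tuning include AdaSVRG [13] and AI-SARAH [14]. Momentum methods such as Katyusha [15] have a better dependence on $\kappa$ than any method considered here. Our question is what the BB rule costs relative to a tuned step.

## III. Problem Formulation and Background

We consider
$$\min_w\ P(w)=\frac1n\sum_{i=1}^n f_i(w),$$
with optimal value $P_*$.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

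**Assumption 2.** $P$ is $\mu$-strongly convex.

For sampled secants we need the stronger condition used in [7].

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex.

Let $\kappa=L/\mu$, and let $P_S$ be the average of the $f_i$ over a batch $S$. Assumption 1 implies cocoercivity [16, Theorem 2.1.5]:
$$\|\nabla P_S(w')-\nabla P_S(w)\|^2\le L\langle\nabla P_S(w')-\nabla P_S(w),w'-w\rangle. \tag{1}$$

In the upper bounds, complexity means the number of component gradients needed to reach $\mathbb E\|\nabla P(w)\|^2\le\varepsilon\|\nabla P(\widetilde w_0)\|^2$ from the initial point $\widetilde w_0$.

## IV. The Algorithms

### A. Barzilai–Borwein step sizes

For $w\ne w'$, define the secant curvature
$$q_S(w,w')=\frac{\langle\nabla P_S(w')-\nabla P_S(w),w'-w\rangle}{\|w'-w\|^2}.$$
We write $q$ when $S$ contains all components. Let $m$ be the inner loop length and $\gamma>0$ a constant.

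The BB rule changes the step once per outer loop, using the snapshots $\widetilde w_k$:
$$\eta_{k+1}=\frac{\gamma}{m\,q(\widetilde w_k,\widetilde w_{k+1})}. \tag{2}$$
Tan et al. [3] take $\gamma=1$.

The RBB rule [7] changes the step at every inner iteration, using a fresh batch $S_H$ of size $b_H$:
$$\eta_{t+1}=\frac{\theta}{q_{S_H}(w_t,w_{t+1})},\qquad \theta=\frac{\gamma}{b_H}. \tag{3}$$
In both rules, the step is left unchanged if the two points coincide.

### B. The methods

**Algorithm 1** (SARAH-BB and SARAH-RBB). For $k=0,1,\dots$:

1. Set $w_0=\widetilde w_k$ and $v_0=\nabla P(w_0)$.
2. For $t=0,\dots,m-1$:
   - Set $w_{t+1}=w_t-\eta v_t$, where $\eta$ is the current step.
   - Draw a uniform batch $S$ of size $b$ and set $v_{t+1}=v_t+\nabla P_S(w_{t+1})-\nabla P_S(w_t)$.
   - In SARAH-RBB, draw an independent uniform batch $S_H$ and apply (3).
3. Set $\widetilde w_{k+1}=w_m$. In SARAH-BB, apply (2).

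SVRG-BB [3] is SARAH-BB with the estimator replaced by
$$v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(\widetilde w_k)+\nabla P(\widetilde w_k),$$
where the indices $i_t$ are independent and uniform.

**Remark.** In Theorems 1 and 2, the first step is obtained by applying the rule to any two distinct points. Neither $L$ nor $\mu$ is needed, only an upper bound on their ratio.

## V. Convergence Analysis

Within one outer loop, write $\zeta_t=v_{t+1}-v_t$ and $e_t=v_t-\nabla P(w_t)$. The first lemma is the basic estimate of Nguyen et al. [2], stated for varying steps.

**Lemma 1.** *Under Assumption 1, suppose every step of an inner loop of Algorithm 1 satisfies $\eta L\le\delta\le1$. Then*
$$\delta^{-1}\|\zeta_t\|^2\le-\langle\zeta_t,v_t\rangle\le\|v_t\|^2-\|v_{t+1}\|^2. \tag{4}$$
*Moreover, $(e_t)$ is a martingale with $e_0=0$, and for $t\le m$,*
$$\mathbb E\|e_t\|^2\le\delta\left(\|v_0\|^2-\mathbb E\|v_m\|^2\right). \tag{5}$$

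The cancellation is easiest to see for the RBB rule. There the quantity $\|v_t\|^2\eta_t^{-\theta}$ contracts in expectation by $e^{-\theta}$ per iteration, whatever the curvature is.

**Theorem 1.** *Under Assumptions 1 and 3, if $\theta\kappa\le1$, then SARAH-RBB satisfies*
$$\mathbb E\|\nabla P(\widetilde w_k)\|^2\le\left(2\kappa^\theta e^{-\theta m}+2\theta\kappa\right)^k\|\nabla P(\widetilde w_0)\|^2.$$

*Proof.* See Appendix A. ∎

With $\theta=1/(16\kappa)$ and $m=\lceil48\kappa\rceil$, the contraction factor is below $1/4$.

**Corollary 1.** *With these parameters and $b=b_H=1$, SARAH-RBB has complexity $O((n+\kappa)\log(1/\varepsilon))$.*

Rule (2) is harder to analyze, because a single secant now summarizes $m$ random steps. For outer loop $k$, define
$$g_k=\nabla P(\widetilde w_k),\qquad G_k=\|g_k\|^2,\qquad y_k=g_{k+1}-g_k,$$
$$T_k=m\eta_k,\qquad r_k=T_k/T_{k+1},\qquad \hat\gamma=\min\{\gamma,1\}.$$
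Then $T_k\in[\gamma/L,\gamma/\mu]$, so $\eta_kL\le\delta:=\gamma\kappa/m$.

Let $D(w',w)=P(w')-P(w)-\langle\nabla P(w),w'-w\rangle$. We measure how far the loop departs from a straight line by
$$U_k=\frac{D(\widetilde w_{k+1},\widetilde w_k)}{T_k},\qquad V_k=\frac1m\sum_{t<m}\|v_t-g_k\|^2,\qquad Z_k=U_k+V_k+\|e_m\|^2.$$
Let $\mathbb E_k$ be expectation given the history at the start of loop $k$, and put $A_k=G_k-\mathbb E_k\|v_m\|^2$. If $\delta\le1$, then (4) gives $0\le A_k\le G_k$.

**Lemma 2.** *Under Assumptions 1 and 2, if $\delta\le1$, then SARAH-BB satisfies*
$$\mathbb E_kZ_k\le11A_k,\qquad \mathbb E_kG_{k+1}\le G_k-\tfrac12A_k+2\delta\,\mathbb E_k\|y_k\|^2.$$

The next lemma says that, unless the step grows sharply, two consecutive loops must make progress.

**Lemma 3.** *Under the same conditions, on every sample path,*
$$Y_k:=\|y_k\|^2+\frac{\hat\gamma}{2}\min\{r_k,1\}G_k\le\frac92(G_k-G_{k+1})+\frac{720}{\hat\gamma}(Z_k+Z_{k+1}).$$

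*Proof of Lemmas 2 and 3.* See Appendix B. ∎

The step cannot double more than $\log_2\kappa$ times in a row. This leads to our main upper bound.

**Theorem 2.** *Under Assumptions 1 and 2, let $\gamma>0$ and $m\ge2^{17}\max\{\gamma,1\}\kappa$. Then SARAH-BB satisfies*
$$\mathbb E\|\nabla P(\widetilde w_k)\|^2\le C\exp\left(-\frac{k}{C\log2\kappa}\right)\|\nabla P(\widetilde w_0)\|^2,$$
*where $C$ depends only on $\gamma$.*

*Proof.* See Appendix C. ∎

**Corollary 2.** *For fixed $\gamma$, $b=1$ and any $m=O(n+\kappa)$ allowed by Theorem 2, SARAH-BB has complexity $O((n+\kappa)\log(2\kappa)\log(1/\varepsilon))$.*

We have not optimized the constants. The order of $m$, however, cannot be reduced.

**Proposition 1.** *Let $\gamma=1$. For all $n$, $m$ and $\eta_0>0$, there are a problem satisfying Assumptions 1 and 3 with $\kappa=16m+1$ and a nonoptimal $\widetilde w_0$ such that both SARAH-BB and SVRG-BB have $P(\widetilde w_k)\ge P(\widetilde w_0)$ for all $k$.*

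*Proof.* See Appendix D. ∎

## VI. Comparison with SVRG-BB

Theorem 2 is false for SVRG, even when $m$ exceeds $\kappa$ by a polynomial factor.

**Theorem 3.** *Fix $\gamma>0$ and let $m$ be sufficiently large. Let $\eta_0>0$, and let $d$ be an integer in $[m^{0.99},2m^{0.99}]$. There are a problem satisfying Assumptions 1 and 3, with $n=2d$ and $\kappa\le3d$, and a nonoptimal $\widetilde w_0$ with the following property. With probability $1-O(m^{-1/200})$, SVRG-BB started with step $\eta_0$ satisfies*
$$\mu m\eta_k\le m^{-1/20}\qquad\text{and}\qquad P(\widetilde w_k)-P_*\ge\tfrac13\left(P(\widetilde w_0)-P_*\right)$$
*for all $k\le m^{1/200}$.*

*Proof.* See Appendix E. ∎

The instance has one slow coordinate and many coordinates resting against one-sided quadratic walls. Each sample pushes one coordinate into its wall, so a few coordinates are inside their walls at every snapshot. SVRG uses that snapshot as its control variate throughout the next loop. Those coordinates therefore receive persistent noise and wander far out on the flat side. The secant multiplies their large initial gradients by their large displacements and reports a high curvature. The next step is then too short for the slow coordinate.

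**Corollary 3.** *Let $\gamma=1$, and let $n=\kappa$ be a large power of two. For every $m$ and $\eta_0$, there is a problem with $n$ components and condition number at most $\kappa$ on which, with probability at least $1/2$, SVRG-BB uses $\Omega(\kappa^{1.005})$ component gradients before any snapshot has less than one third of the initial optimality gap.*

*Proof.* If $16m+1\le\kappa$, use Proposition 1. If $m^{0.99}>\kappa/6$, a single loop already costs $\Omega(\kappa^{1.01})$. Otherwise, apply Theorem 3 with $d$ a power of two, and repeat each component $n/(2d)$ times. Then $3d\le\kappa$ and $m=\Omega(\kappa)$, and each of the $\lfloor m^{1/200}\rfloor$ loops costs at least $n$. ∎

For comparison, tuned SVRG [1] needs $O(\kappa)$ gradients on this class. By Corollary 2 with $\varepsilon$ of order $1/\kappa$, SARAH-BB needs $O(\kappa\log^2\kappa)$.

## VII. Conclusion

We asked whether BB step sizes must slow a variance-reduced method by a polynomial factor. With the recursive estimator they do not: the snapshot rule loses at most a logarithm, and the random rule only a constant. With the SVRG estimator, in the last-iterate form proposed by Tan et al., a polynomial loss does occur.

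Our lower bound is asymptotic and its exponent is not optimized, so it does not conflict with the good practical behavior of SVRG-BB. We have not determined the exact exponent, nor whether the logarithm in Theorem 2 is necessary.

## Appendix: Proofs

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* By (1), $\|\zeta_t\|^2\le-\eta L\langle\zeta_t,v_t\rangle$, which gives the first inequality in (4). The second follows from
$$\|v_t\|^2-\|v_{t+1}\|^2=-2\langle\zeta_t,v_t\rangle-\|\zeta_t\|^2.$$
Let $\mathcal F_t$ be the history up to the computation of $w_{t+1}$. Then $e_{t+1}-e_t=\zeta_t-\mathbb E[\zeta_t\mid\mathcal F_t]$. Hence $(e_t)$ is a martingale and $\mathbb E\|e_t\|^2\le\sum_{j<m}\mathbb E\|\zeta_j\|^2$. Summing (4) gives (5). ∎

*Theorem 1.* All steps lie in $[\theta/L,\theta/\mu]$, so Lemma 1 holds with $\delta=\theta\kappa$. Put $\Phi_t=\|v_t\|^2\eta_t^{-\theta}$. If $v_t=0$, then $\Phi_{t+1}=0$. Otherwise, let $q=q(w_t,w_{t+1})$ and $x=\eta_tq$. By (4),
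$$\mathbb E[\|v_{t+1}\|^2\mid\mathcal F_t]\le(1-x)\|v_t\|^2.$$
Since $\mathbb E[q_{S_H}\mid\mathcal F_t]=q$ and $\theta\le1$, Jensen's inequality gives
$$\mathbb E[\eta_{t+1}^{-\theta}\mid\mathcal F_t]\le(q/\theta)^\theta.$$
The batches $S$ and $S_H$ are independent, so these bounds multiply:
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le e^{-x}(x/\theta)^\theta\,\Phi_t\le e^{-\theta}\Phi_t.$$
The last inequality holds because $e^{-x}x^\theta$ is largest at $x=\theta$.

Therefore $\mathbb E\|v_m\|^2\le\kappa^\theta e^{-\theta m}\|v_0\|^2$. Combine this with (5) and $\|\nabla P(w_m)\|^2\le2\|v_m\|^2+2\|e_m\|^2$, and iterate over the outer loops. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* Let $\bar\zeta_t=\mathbb E[\zeta_t\mid\mathcal F_t]$, so that $\nabla P(w_{t+1})=v_t-e_t+\bar\zeta_t$. Convexity gives $P(w_{t+1})-P(w_t)\le-\eta_k\langle\nabla P(w_{t+1}),v_t\rangle$. Summing over $t$ yields
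$$U_k\le\frac1m\sum_{t<m}\langle g_k-v_t+e_t-\bar\zeta_t,\ v_t\rangle.$$
By Lemma 1, the three contributions satisfy
$$\mathbb E_k\langle g_k-v_t,v_t\rangle=\tfrac12\mathbb E_k\left[G_k-\|v_t\|^2-\|v_t-g_k\|^2\right]\le\tfrac12A_k-\tfrac12\mathbb E_k\|v_t-g_k\|^2,$$
$$\mathbb E_k\langle e_t,v_t\rangle=\mathbb E_k\langle e_t,v_t-g_k\rangle\le\delta A_k+\tfrac14\mathbb E_k\|v_t-g_k\|^2,$$
$$-\sum_{t<m}\mathbb E_k\langle\bar\zeta_t,v_t\rangle\le A_k.$$
Thus $\mathbb E_k[U_k+V_k/4]\le\frac52A_k$. Together with $U_k\ge0$ and (5), this proves the first claim.

Next, $v_m=g_{k+1}+e_m$ and $\mathbb E_k\langle g_k,e_m\rangle=0$. Hence
$$\mathbb E_kG_{k+1}\le G_k-A_k-2\mathbb E_k\langle y_k,e_m\rangle\le G_k-A_k+\frac{\mathbb E_k\|e_m\|^2}{2\delta}+2\delta\,\mathbb E_k\|y_k\|^2.$$
The second claim follows from (5). ∎

*Lemma 3.* Shift indices so that $k=0$. Write $y=y_0$, $r=r_0$ and $\Delta=G_0-G_1$. Let $\bar v_j$ be the average of $v_0,\dots,v_{m-1}$ in loop $j$. Then
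$$\widetilde w_{j+1}-\widetilde w_j=-T_j\bar v_j,\qquad\|\bar v_j-g_j\|^2\le V_j.$$

*Case 1: $Z_0\ge\hat\gamma G_0/64$.* Since $\|v_m\|\le\|g_0\|$, we have $G_1\le2G_0+2Z_0$. Also $\|y\|^2\le2G_0+2G_1$. Therefore
$$Y_0-\tfrac92\Delta\le\tfrac{13}2G_1-2G_0\le11G_0+13Z_0\le720Z_0/\hat\gamma.$$

*Case 2: $Z_0<\hat\gamma G_0/64$.* Here $\|\bar v_0\|^2\ge\frac34G_0>0$. The three-point identity gives
$$0\le D(\widetilde w_2,\widetilde w_0)=T_1U_1+T_0U_0-T_1\langle y,\bar v_1\rangle.$$
We have $2\langle y,g_1\rangle=\|y\|^2-\Delta$ and $\langle y,g_1-\bar v_1\rangle\le\frac14\|y\|^2+V_1$. It follows that
$$\|y\|^2\le2\Delta+4Z_1+4rU_0\le2\Delta+4Z_1+\tfrac1{16}\gamma rG_0. \tag{6}$$
Rule (2) states that $\gamma r\|\bar v_0\|^2=-\langle y,\bar v_0\rangle$. We also have $-2\langle y,g_0\rangle=\|y\|^2+\Delta$ and $2\langle y,g_0-\bar v_0\rangle\le\|y\|^2+V_0$. Hence
$$\tfrac34\gamma rG_0\le\|y\|^2+\tfrac12\Delta+\tfrac12Z_0. \tag{7}$$
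Adding (7) to twice (6) yields
$$\|y\|^2+\tfrac58\gamma rG_0\le\tfrac92\Delta+8Z_1+\tfrac12Z_0,$$
which implies the claim. ∎

### C. Proof of Theorem 2

The hypothesis says that $\delta\le2^{-17}\hat\gamma$. Fix $K$ and let $\mathcal Y=\sum_{k<K}\mathbb EY_k$. Summing the second bound of Lemma 2 gives
$$\mathbb EG_K+\tfrac12\sum_{k<K}\mathbb EA_k\le G_0+2\delta\mathcal Y. \tag{8}$$
Since $A_K\le G_K$, we obtain $\sum_{k\le K}\mathbb EA_k\le2G_0+4\delta\mathcal Y$. Lemma 3 and the first bound of Lemma 2 then give
$$\mathcal Y\le\tfrac92G_0+\frac{15840}{\hat\gamma}(2G_0+4\delta\mathcal Y).$$
The coefficient of $\mathcal Y$ on the right is below $1/2$. Solving for $\mathcal Y$ and returning to (8), we find
$$\sum_{k\ge0}\mathbb EY_k\le\frac{2^{16}}{\hat\gamma}G_0,\qquad\mathbb EG_K\le2G_0\quad\text{for all }K. \tag{9}$$
These bounds hold for every initial point and every $T_0\in[\gamma/L,\gamma/\mu]$. They therefore also hold conditionally from the start of any outer loop.

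Let $J=\lfloor\log_2\kappa\rfloor+1$. The product of the $r_k$ over $iJ\le k<(i+1)J$ is at least $1/\kappa>2^{-J}$. So this window contains an index with $r_k>1/2$. Let $\tau$ be the first such index.

The ratio $r_k$ is known at the start of loop $k+1$. Thus $\tau+1$ is a stopping time, and it is at most $(i+1)J$. By (9),
$$\mathbb EG_{(i+1)J}\le2\,\mathbb EG_{\tau+1}\le4\,\mathbb E\left[G_\tau+\|y_\tau\|^2\right]\le\frac{16}{\hat\gamma}\sum_{k=iJ}^{(i+1)J-1}\mathbb EY_k.$$
Sum over $i\ge l$ and apply (9) from loop $lJ$. With $B=2^{20}/\hat\gamma^2$, this gives
$$\sum_{i>l}\mathbb EG_{iJ}\le B\,\mathbb EG_{lJ}.$$
The tails $\Sigma_l=\sum_{i\ge l}\mathbb EG_{iJ}$ therefore satisfy $\Sigma_0\le(B+1)G_0$ and $\Sigma_{l+1}\le\frac B{B+1}\Sigma_l$. A final use of (9) yields
$$\mathbb EG_k\le2(B+1)\left(\frac B{B+1}\right)^{\lfloor k/J\rfloor}G_0.\qquad∎$$

### D. Proof of Proposition 1

Multiplying all $f_i$ by a constant and dividing $\eta_0$ by it leaves the iterates unchanged. We may thus assume $\eta_0=1/m$.

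Take all $f_i$ equal to a function $P$ on $\mathbb R$ with $P'(x)=x+\operatorname{sign}x$ for $|x|\ge1/(16m)$ and $P'(x)=(16m+1)x$ otherwise. Both inner loops reduce to gradient descent.

Put $x_*=1/(2m-1)$ and $\rho=(1-1/m)^m$, and start at $\beta\in[x_*/8,x_*)$. With step $1/m$, each iteration flips the sign of $x$ and multiplies $|x|-x_*$ by $-(1-1/m)$. In particular, $|x|\ge\beta$ throughout the loop.

If $m$ is even, the next snapshot lies in $(\beta,x_*)$. The secant curvature is $1$, so the step stays at $1/m$ and the argument repeats.

If $m$ is odd, the next snapshot is $-a$, where $a=x_*+\rho(x_*-\beta)$. The next step is $T/m$, with $T=(a+\beta)/(a+\beta+2)$. Consider the continuous function
$$F(\beta)=(1-T/m)^m(a+1)-1-\beta.$$
We have $F(x_*)<0$. At $\beta=x_*/8$, Bernoulli's inequality gives
$$F(\beta)\ge\frac{a-\beta}{a+\beta+2}-\beta\ge\frac{7x_*}{40}-\frac{x_*}8>0.$$
Choose $\beta$ with $F(\beta)=0$. The second loop then moves monotonically from $-a$ to $-\beta$, and the step returns to $1/m$. By symmetry, the snapshots cycle through $\beta,-a,-\beta,a$. ∎

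### E. Proof of Theorem 3

Constants in $O(\cdot)$ may depend on $\gamma$, and all inequalities are for sufficiently large $m$.

**The instance.** Set
$$z=m^{1/100},\qquad\mu=\frac1d,\qquad\alpha=\frac1{\sqrt d},\qquad\eta_*=z^{-10},\qquad I=[z^{-14},z^{-6}].$$
Note that $z/2\le m/d\le z$. By scaling, as in Appendix D, we may assume $\eta_0=\eta_*$. Define
$$K(\eta)=\alpha m\eta^2,\qquad\bar K=K(z^{-6}),\qquad h=\frac{K(z^{-14})}{48},\qquad\omega=\frac{\gamma\sqrt d}{\eta_*\sqrt m}.$$
Then $z^{22}\le h\le\bar K\le z^{-11}\sqrt d$.

Let $c:\mathbb R\to\mathbb R$ be the continuous function that vanishes for $u\le h$, equals $\omega(K(\eta_*)/u)^{1/4}$ for $u\ge2h$, and is affine in between. It satisfies
$$0\le c\le3\omega z^2\le z^{12}.$$
It is $\frac12$-Lipschitz, and so $c(u)\le u_+/2$. Let $\chi(u)=\int_0^uc$.

For $j\in\{1,\dots,d\}$ and $\sigma\in\{-1,1\}$, define on $\mathbb R\times\mathbb R^d$
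$$f_{j,\sigma}(x,u)=\frac\mu2(x^2+\|u\|^2)-x+\frac12(u_j-\alpha x)^2+\sum_{i=1}^d\left(\frac12(u_i)_+^2+\sigma\chi(u_i)\right).$$
Each term of the last sum is convex and $\frac32$-smooth. Hence every component is $\mu$-strongly convex and $3$-smooth. The terms involving $\chi$ cancel in $P$.

Consider a loop with snapshot $(\tilde x,\tilde u)$, step $\eta$ and samples $(j_t,\sigma_t)$. Put $\tilde c_j=c(\tilde u_j)$ and $p_j=\mu(\alpha\tilde x-\tilde u_j)$. The SVRG updates are
$$x_{t+1}=x_t+\eta\Big[1-2\mu x_t+\alpha(u_{j_t,t}-\tilde u_{j_t})+\frac\alpha d\sum_j\tilde u_j\Big], \tag{10}$$
$$\begin{aligned}u_{j,t+1}={}&u_{j,t}-\eta\big[\mu u_{j,t}+(u_{j,t})_++\sigma_tc(u_{j,t})\big]+\eta\sigma_t\tilde c_j+\eta p_j\\&+\eta\mathbf 1_{\{j_t=j\}}\big[\tilde u_j-u_{j,t}+\alpha(x_t-\tilde x)\big].\end{aligned} \tag{11}$$

Call $j$ *loaded* if $\tilde u_j>h$, *lost* if $\tilde u_j<0$, and *regular* otherwise. Only loaded coordinates have $\tilde c_j\ne0$.

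**The invariant.** At snapshot $k\le\sqrt z$, write $\eta=\eta_k$, $\eta'=\eta_{k-1}$, $K=K(\eta)$ and $K'=K(\eta')$, with $\eta_{-1}=\eta_*$. We maintain the following properties.

- **(H1)** $\eta,\eta'\in I$, and $mz^{-6}\le\tilde x\le(2k+1)mz^{-6}$.
- **(H2)** At most $z^{15}$ coordinates are loaded and at most $kz^{15}$ are lost. Every $\tilde u_j$ lies in $[-z^8\sqrt d,\,4\bar K]$, and $\sum_j(\tilde u_j)_+^2\le mz^{-16}$.
- **(H3)** $\displaystyle\sum_{\tilde u_j\ge2h}\tilde u_j^{3/4}\ge\frac{K'^{3/4}}{12\eta'}$ and $\displaystyle\sum_{\tilde u_j>h}\tilde u_j^{3/4}\le\frac{12K'^{3/4}}{\eta'}$.

For the initial point, take $\tilde x=mz^{-6}$, set $\lfloor1/\eta_*\rfloor$ coordinates of $\tilde u$ to $K(\eta_*)$, and set the rest to zero. It satisfies (H1)–(H3).

The invariant implies that $\mu\tilde x\le z^{-4}$ and that at most $z^{16}$ coordinates are not regular. Since $\alpha\tilde x\ge z^6\bar K$, it also gives $0\le p_j\le1$ for all $j$. If $j$ is not lost, then $p_j\le\alpha z^{-4}$, and hence $m\eta p_j\le z^2\bar K$.

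**The good event.** Let $M=\lceil z^{26}\rceil$ and $R_t=\sum_{i<t}\sigma_i$ for $0\le t\le m$. We require three things of the loop.

- **(E1)** No coordinate is drawn more than $2z$ times.
- **(E2)** The first $M$ and the last $M$ coordinates drawn are distinct and regular.
- **(E3)** $\max_tR_t-R_m\ge\sqrt m/z$ and $\max_tR_t-\min_tR_t\le z\sqrt m$.

Given the past, (E1) fails with probability at most $de^{-z/3}$ by the Chernoff bound. A union bound shows that (E2) fails with probability $O(z^{52}/d)$.

By time reversal, $\max_tR_t-R_m$ is distributed as the maximum of a simple random walk. The reflection principle and Kolmogorov's inequality then show that (E3) fails with probability $O(1/z)$.

Assume from now on that (H1)–(H3) and (E1)–(E3) hold.

**Step 1: bounds during the loop.** We prove by induction on $t$ that
$$\eta t/2\le x_t-\tilde x\le2\eta t. \tag{12}$$
As long as (12) holds, (11) has the following consequences.

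If $j$ is not lost, then $u_{j,t+1}\ge\min\{u_{j,t},0\}+\eta\sigma_t\tilde c_j$. Summing from the last time the coordinate was nonnegative gives
$$u_{j,t}\ge-\eta\tilde c_jz\sqrt m\ge-3\gamma z^7\sqrt d\ge-z^8\sqrt d. \tag{13}$$
In particular, regular coordinates stay nonnegative. If $j$ is lost, then (11) preserves the inequality $u_{j,t}\ge\tilde u_j$.

For every $j$,
$$(u_{j,t+1})_+\le(1-\eta/2)(u_{j,t})_++\eta(\tilde c_j+p_j)+\mathbf 1_{\{j_t=j\}}\big(\eta(\tilde u_j)_++2K\big). \tag{14}$$
The last term is at most $3\bar K$, and at most $3K$ if $j$ is regular. By (E1),
$$(u_{j,t})_+\le4\bar K+2(z^{12}+1)+6z\bar K\le z^2\bar K\le z^{-9}\sqrt d. \tag{15}$$

The bracket in (10) is therefore $1+o(1)$ when $j_t$ is regular. Otherwise it has an additional term of size at most $2z^8$. There are at most $2z^{17}$ such draws, and none occurs in the first $M$ steps. Since $4z^{25}=o(M)$, we get $x_{t+1}-\tilde x=(1+o(1))\eta(t+1)$. This closes the induction.

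**Step 2: the next snapshot.** Apply (14) over the last $M$ steps, using (E2) and $(1-\eta/2)^Mz^2\bar K\le\alpha$. There are three cases.

- If $j$ is not regular, then $(u_{j,m})_+\le2\tilde c_j+3<h/2$.
- If $j$ is regular and is not drawn in those steps, then $0\le u_{j,m}\le2\alpha$.
- If $j$ is drawn at time $m-1-r$ with $0\le r<M$, then $0\le u_{j,m}\le3K(1-\eta/2)^r+2\alpha$.

In the third case, (12) shows that the draw raises the coordinate to at least $K/3$. Each later step retains at least a fraction $1-2\eta$ of it. Hence $u_{j,m}\ge K/24\ge2h$ whenever $r<1/\eta$. This proves the first part of (H3) for the next snapshot.

A coordinate that is loaded at the next snapshot must belong to the third case, with $3K(1-\eta/2)^r\ge h/2$. Thus $r=O(z^{14}\log z)$ and $u_{j,m}\le6K(1-\eta/2)^r$. There are fewer than $z^{15}$ such coordinates, and a geometric sum gives the second part of (H3).

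Only loaded coordinates can become lost. Also,
$$\sum_j(u_{j,m})_+^2=O(K^2/\eta+z^{40})=O(mz^{-17}).$$
Together with Step 1, this restores the whole invariant except for the condition $\eta_{k+1}\in I$.

**Step 3: the secant.** Let $s=(s_x,s_1,\dots,s_d)=\widetilde w_{k+1}-\widetilde w_k$, and let $y$ be the corresponding difference of full gradients. The bounds above give $\sum_js_j^2=O(z^{32}d)=o(\eta^2m^2)$. By (12), $\|s\|^2=\Theta(\eta^2m^2)$. Moreover,
$$\langle s,y\rangle=\mu\|s\|^2+\mu\sum_j(s_j-\alpha s_x)^2+\sum_jW_j, \tag{16}$$
where $W_j=s_j\big((u_{j,m})_+-(\tilde u_j)_+\big)\ge0$. We compare (16) with
$$X:=\eta\sqrt m\;\omega K(\eta_*)^{1/4}\frac{K'^{3/4}}{\eta'}=\gamma\eta m\sqrt{\eta'/\eta_*}.$$
By (H1), $X\ge\gamma z^{-2}\eta m\ge\gamma mz^{-16}$.

*Upper bound.* The first two terms of (16) total at most $3\mu\|s\|^2=O(z^{-5}\eta m)$. Regular coordinates contribute at most $2mz^{-16}$, and lost coordinates contribute $O(z^{24}\sqrt d)$. Each of these is $O(X)$.

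For a loaded coordinate, $(u_{j,m})_+\le\tilde u_j/2$, so
$$\tfrac12\tilde u_j|s_j|\le W_j\le\tilde u_j|s_j|. \tag{17}$$
By (13), $|s_j|\le\tilde u_j+\eta\tilde c_jz\sqrt m$. Also $\tilde c_j\le\omega(K(\eta_*)/\tilde u_j)^{1/4}$. By (H2) and (H3), the loaded coordinates contribute at most $mz^{-16}+12zX$. Hence $\langle s,y\rangle=O(zX)$.

*Lower bound.* Let $\tilde u_j\ge2h$. Sum (11) from a time at which $R_t$ is largest up to time $m$, and drop the nonpositive terms $-\eta[(u_{j,t})_++\sigma_tc(u_{j,t})]$. The remaining terms are bounded as follows.

- By (E3), the terms $\eta\sigma_t\tilde c_j$ total at most $-\eta\tilde c_j\sqrt m/z$.
- By (13) and (E1), the terms $-\eta(\mu+\mathbf 1_{\{j_t=j\}})u_{j,t}$ total at most $3\eta z\cdot\eta\tilde c_jz\sqrt m$.
- The starting value, the terms $\eta p_j$, and the rest of the indicator terms total at most $3z^2\bar K$.

Therefore
$$u_{j,m}\le3z^{-9}\sqrt d-(z^{-1}-3z^{-4})\,\eta\tilde c_j\sqrt m.$$
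Since $\tilde u_j\le4\bar K$, we have $\tilde c_j\ge\omega z^{-2}/2$, and so $\eta\tilde c_j\sqrt m/z\ge\gamma z^{-7}\sqrt d/2$. The negative term dominates, which gives $|s_j|\ge\eta\tilde c_j\sqrt m/(2z)$. By (17) and (H3), $\langle s,y\rangle\ge X/(48z)$.

**Step 4: the step stays in $I$.** Put $\ell_k=\log(\eta_k/\eta_*)$. Rule (2) and Step 3 give
$$\ell_{k+1}=\ell_k-\tfrac12\ell_{k-1}+\xi_k,\qquad|\xi_k|\le\log z+O(1).$$
Since $\ell_{-1}=\ell_0=0$, we have $\ell_{k+1}=\sum_{i\le k}a_i\xi_{k-i}$, where
$$(a_0,a_1,a_2,a_3)=(1,1,\tfrac12,0),\qquad a_{i+4}=-a_i/4.$$
Thus $\sum_i|a_i|=10/3$, and $|\ell_{k+1}|\le4\log z$. This is exactly the condition $\eta_{k+1}\in I$.

By a union bound, the invariant holds for all $k\le\sqrt z=m^{1/200}$ with probability $1-O(z^{-1/2})$. On this event, $\mu m\eta_k\le z^{-5}=m^{-1/20}$.

**Step 5: the optimality gap.** At each of these snapshots,
$$\partial_xP=2\mu\tilde x-1-\frac\alpha d\sum_j\tilde u_j=-1+o(1).$$
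The function $P$ is quadratic in $x$, with second derivative $2\mu$. Minimizing over $x$ alone shows that $P(\widetilde w_k)-P_*\ge(1-o(1))d/4$.

On the other hand, $P(\widetilde w_0)=o(d)$ and $P_*\ge\min_x(\mu x^2/2-x)=-d/2$. The initial gap is therefore at most $(1+o(1))d/2$, and the theorem follows. ∎
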